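# Danger, Then Safety, in Numbers: The Monitoring Problem with Many Cheaters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Inovan and Telatar determined how much one informed player can earn while hiding among $e^{nK}$ regular players from a monitor who makes a single accusation. We solve the problem in which the same inside information reaches $L$ players, each maximizing its own reward. For $L\ge\log^3 n$, we give a single-letter formula for the equilibrium reward under the best monitoring rule. Fellow cheaters first hurt and then help. They hurt because the monitor can make them disclose their information, which adds a mutual information term to the cost of hiding. One accusation then holds up to $\lambda^*\sqrt{n\log n}$ cheaters to the resulting hiding reward, in every Nash equilibrium. The constant $\lambda^*$ is explicit and cannot be improved. When $L\gg\sqrt{n\log n}$, the cheaters earn their unconstrained reward under every rule.**

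***Index Terms*—Monitoring Problem, Deterrence, Nash Equilibrium, Single-Letter Characterization.**

## I. Monitoring Problem with Many Cheaters

Consider $M=\lfloor e^{nK}\rfloor$ players, $K>0$, who each take $n$ actions in a common environment. The pairs $(X_t,Z_t)$, $t\le n$, are i.i.d. with law $V_{X,Z}$. We call $\underline X$ the state and $\underline Z$ the *tip*. Each player is independently a cheater with probability $L/M$, and is regular otherwise.

A cheater sees the tip but does not know who the other cheaters are. It chooses, possibly with private randomness, a *plan* $\underline y\in\mathcal Y^n$. The plan is worth $R(\underline X,\underline y)=\sum_tR(X_t,y_t)$, where $R\ge0$.

A monitor sees $\underline X$ and one *record* $\underline{\tilde Y}[i]$ for each player $i$. The record of a cheater is its plan sent through a memoryless channel with rows $W_y=V_{\tilde Y|Y}(\cdot|y)$, with independent noise for different players. As in [1], regular players act on their own observations and ignore the monitor. Given $\underline X$, a regular record is therefore independent of everything else and has law $\prod_tQ_{X_t}$, where $Q_x=V_{\tilde Y^{(r)}|X}(\cdot|x)$ is a mixture of the rows $W_y$.

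The monitor announces a randomized rule $\hat H$ that accuses at most one player. An accused cheater loses its reward, so the payoff of cheater $i$ is

$$\frac1n\,\mathbb E\big[\mathbb 1\{\hat H\ne i\}R(\underline X,\underline y)\,\big|\,\underline Z=\underline z,\ i\text{ is a cheater and plays }\underline y\big].\tag{1}$$

An *equilibrium* specifies a law on plans for each $i$ and $\underline z$, such that every plan used maximizes (1). Equilibria exist by Nash's theorem. Let $U$ be the equilibrium payoff averaged over $\underline Z$ and a uniform index $i$.

**Definition 1.** *The lower and upper rewards of the cheaters are*

$$R_n^-=\inf_{\hat H}\ \inf_{\text{equilibria}}U,\qquad R_n^+=\inf_{\hat H}\ \sup_{\text{equilibria}}U.\tag{2}$$

All alphabets are finite, $V_X$ and $V_Z$ have full support, and logarithms are natural. Put $r(z,y)=\mathbb E[R(X,y)|Z=z]$. We assume the following.

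- **(A1)** The monitoring is noisy: $W_y(\tilde y)>0$ for all $y,\tilde y$.
- **(A2)** Each $r(z,\cdot)$ has a unique maximizer $y^*(z)$, and $\bar r:=\mathbb E\,r(Z,y^*(Z))>0$.
- **(A3)** The tip has no redundant letters: the posteriors $V_{X|Z=z}$ are distinct.

With exactly one cheater, Theorem 1 of [1] gives the normalized minimax reward

$$F_1(K)=\max\big\{\mathbb E R(X,Y^{(c)}):\ D(V_{X,\tilde Y^{(c)}}\|V_{X,\tilde Y^{(r)}})\le K\big\},\tag{3}$$

where the maximum is over the cheater's policy $V_{Y^{(c)}|Z}$. Inside information, however, seldom stops at one recipient, and a regulator can prosecute few of those it watches. We ask how many cheaters one accusation can restrain.

Our contributions are the following.

- Theorem 1 shows that $R_n^-$ and $R_n^+$ have the same limit, and gives it in single-letter form. The limit depends on $L$ through $L/\sqrt{n\log n}$. A lone cheater needs exponentially many regular players to raise its normalized reward, but about $\sqrt{n\log n}$ fellow cheaters can do the same.
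- Below this scale, cheaters can be worse off than a lone cheater. Proposition 6 shows that the monitor can extract the entire tip from their actions while almost never using its accusation.
- The main construction is a race in which the first suspect to cross a secret threshold is accused. Proposition 7 shows that it meets the converse bound in *every* equilibrium.

## II. Related Works

The monitoring problem is due to Inovan and Telatar [1]. Like the adversarial testing game of [2] and the deviator identification problem of [3], it has a single adversary.

Limited enforcement against many agents is well studied in economics. Bond and Hagerty [4] analyze "crime wave" equilibria, in which offenders shield one another. Chassang, Del Carpio and Kapon [5] remove such equilibria by threatening agents in a fixed order, and we use this idea for a small subset of the players. Our race is a rank-order contest in the sense of Lazear and Rosen [6]. To our knowledge, the number of agents that one sanction can restrain over $n$ noisily observed actions has not been determined before.

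Sugaya and Wolitzky [7] show that incentives in long noisy relationships carry a cost of square-root power order, even without feedback. Our single-player bound, Proposition 5, belongs to this line of work, and its proof follows the usual proof of the level-1 inequality [8]. The main difficulty here is the opposite direction. One indivisible accusation must be shared without waste and without crime waves, by a monitor who knows neither the cheaters nor the tip. Our running statistic has the Shiryaev–Roberts form of a sum of exponentials. Its parameter is suggested by the freezing point of the random energy model [9].

## III. One Shot Quantities

A *policy* $\pi$ is a channel from $\mathcal Z$ to $\mathcal Y$. Write $r(\pi)=\mathbb E\,r(Z,Y)$ and $P^\pi_z=\sum_y\pi(y|z)W_y$. Let $\pi^*$ be the greedy policy $y^*$.

The first quantity is the cost of hiding from a monitor who knows the tip:

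$$J(\pi)=\mathbb E\,D(P^\pi_Z\|Q_X)=D(V_{X,\tilde Y^{(c)}}\|V_{X,\tilde Y^{(r)}})+I(Z;\tilde Y^{(c)}|X).\tag{4}$$

The function $J$ is convex and continuous. Let $K_0=\min J$ and

$$F(K)=\max\{r(\pi):J(\pi)\le K\},\tag{5}$$

with $F(K)=0$ for $K<K_0$. By compactness, $F$ is right-continuous.

The second quantity is the cost of deterrence. A *score* is a function $g:\tilde{\mathcal Y}\to\mathbb R$, and $W_yg$ denotes its mean under $W_y$.

**Definition 2.** *A score $g$* enforces *$y$ at $z$ if $y$ maximizes $y'\mapsto r(z,y')-W_{y'}g$. It does so* strictly *if all maximizers have the same row. Let*

$$v(z,y)=\min\{\operatorname{Var}_{W_y}(g):\ g\text{ enforces }y\text{ at }z\},\tag{6}$$

*with $\min\emptyset=\infty$. For a policy $\pi$, let $v(\pi)=\mathbb E\,v(Z,Y)$ and*

$$c(\pi)=\sqrt{v(\pi)}\,/\,r(\pi)\in[0,\infty].\tag{7}$$

By (A1) and (A2), $v(\pi)=0$ exactly when $\pi=\pi^*$. The converse uses the dual of (6).

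**Proposition 1.** *For each $(z,y)$ there are weights $\mu_{y'}\ge0$ such that*

$$h=\sum_{y'}\mu_{y'}\Big(\frac{W_{y'}}{W_y}-1\Big),\qquad \Gamma=\sum_{y'}\mu_{y'}\big(r(z,y')-r(z,y)\big)$$

*satisfy $\Gamma=\operatorname{Var}_{W_y}(h)=v(z,y)$ if $v(z,y)<\infty$, and satisfy $\Gamma=1$, $h=0$ otherwise.*

*Proof.* See appendix A. □

The construction uses two kinds of strict scores.

**Proposition 2.** *Let $v(\pi)<v'<\infty$. There is a finitely valued random pair $(Y^\circ,g)$, jointly distributed with $Z$, such that $g$ strictly enforces $Y^\circ$ at $Z$,*

$$\mathbb E\,r(Z,Y^\circ)=r(\pi),\qquad\text{and}\qquad\mathbb E\operatorname{Var}_{W_{Y^\circ}}(g)<v'.$$

*Proof.* See appendix B. □

**Proposition 3.** *Suppose that the rows $W_y$ are not all equal. There are finitely many functions $g^j(x,\tilde y)$, called* probes, *with two properties. Each score $g^j_z=\mathbb E[g^j(X,\cdot)|Z=z]$ strictly enforces some action $y^j(z)$ at $z$, and the map $z\mapsto(W_{y^j(z)})_j$ is injective.*

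*Proof.* See appendix C. □

## IV. Long Blocks and Many Cheaters

From now on,

$$\log^3n\le L\le M/2,\qquad L/\sqrt{n\log n}\to\lambda\in[0,\infty].\tag{8}$$

The limit of (2) will be

$$\mathcal R(K,\lambda)=\inf\big\{\mathbb E\,r(\Pi):\ r(\Pi)\ge F(K),\ \ c(\Pi)<\infty,\ \ \mathbb E\,c(\Pi)\le1/\lambda\big\},\tag{9}$$

where $\Pi$ ranges over random policies with finitely many values.

The formula can be read as a budget. No cheater accepts less than it can earn by hiding. Holding a cheater to $\pi$ uses up accusation probability $c(\pi)/\sqrt{n\log n}$, and the total available is one. The policy is random because the monitor may treat different indices differently.

Given $\underline z$, write $r(\underline y)=\frac1n\sum_tr(z_t,y_t)$ and $v(\underline y)=\frac1n\sum_tv(z_t,y_t)$. The next two propositions hold for all rules and all equilibria.

**Proposition 4.** *Let $K>K_0$ and $\delta>0$. Draw a uniform index, the tip, and an equilibrium plan $\underline y$. Then $\Pr(r(\underline y)<F(K)-\delta)\to0$.*

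*Proof.* See appendix D. □

**Proposition 5.** *There is $q_0>0$ such that the following holds for each $\delta>0$ and all $n\ge n_0(\delta)$. Let $\underline y$ maximize (1), and let $q$ be the conditional probability that its user is accused. If $v(\underline y)=\infty$, then $q\ge q_0$. Otherwise,*

$$q\sqrt{n\log n}\ \ge\ \frac{\sqrt{v(\underline y)}}{r(\underline y)+\delta}-\delta.\tag{10}$$

*Proof.* See appendix E. □

Thus exponentially reliable tests cannot make accusations exponentially rare. A rational cheater approaches the edge of any test until its risk is polynomially large.

We now construct a rule. If $\lambda=\infty$ or $F(K)=\bar r$, then $\mathcal R=\bar r$ and any rule will do. Assume therefore that $\lambda<\infty$ and $F(K)<\bar r$. The rows $W_y$ are then not all equal, since otherwise $J\equiv0$.

Take a nearly optimal $\Pi$ in (9). Replacing $\pi$ by $(1-\tau)\pi+\tau\pi^*$ makes $r(\pi)>F(K)$ and multiplies $c(\pi)$ by at most $\sqrt{1-\tau}$. Hence there are finitely many policies $\pi_k$, weights $\alpha_k$ summing to one, and numbers $v_k>v(\pi_k)$ with

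$$r_k:=r(\pi_k)>F(K),\qquad \lambda\sum_k\alpha_k\frac{\sqrt{v_k}}{r_k}<1,\tag{11}$$

and with $\sum_k\alpha_kr_k$ arbitrarily close to $\mathcal R(K,\lambda)$. Apply Proposition 2 to each $(\pi_k,v_k)$. Fix $K<K_1<K_2$ with $F(K_2)<\min_kr_k$, and then a small $\epsilon>0$.

Split the times into $\lceil\log n\rceil$ blocks of nearly equal length. Roles are assigned publicly by index.

- There are $\lceil M/\sqrt L\rceil$ *witnesses*.
- For each block $B$ and probe $j$, there are $\lceil M/\sqrt L\rceil$ *$(B,j)$-informants*.
- All other players are *contestants*. They form groups $k$ of sizes $(\alpha_k+o(1))M$.

By (8), witnesses and informants are a vanishing fraction of the players. The rule has three steps. Unspecified ties and empty samples are resolved arbitrarily.

*Step 1: learn the greedy plan.* For $\underline a\in\mathcal Y^n$, say that a record *matches* $\underline a$ if

$$\sum_t\log\frac{W_{a_t}(\tilde Y_t)}{Q_{X_t}(\tilde Y_t)}>nK_1.\tag{12}$$

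Find a largest set of witnesses that all match one sequence. Let $\hat a_t$ be an action whose row is nearest to the empirical law of their $t$-th symbols. Witnesses are never accused.

*Step 2: learn the tip.* Let $\psi(u)=\sqrt n\log(1+e^{u/\sqrt n})$. For a $(B,j)$-informant, put

$$T=\sum_{t\in B}g^j(X_t,\tilde Y_t)-|B|\,\mathbb E\big[W_{y^j(Z)}g^j_Z\big]+n^{0.6}.\tag{13}$$

Each informant that matches $\hat{\underline a}$ is independently *flagged* with probability $\psi(T)/(n\bar r)$, which is always $O(1/\log n)$. If anyone is flagged, accuse the flagged player of least index.

For $t\in B$, let $\hat Z_t$ be the letter $z$ for which $(W_{y^j(z)})_j$ is nearest to the empirical laws of the $t$-th symbols of the matching $(B,j)$-informants.

*Step 3: run a race.* This step is used if nobody is flagged. A contestant is a *suspect* if the joint type $P$ of $(\underline X,\hat{\underline Z},\underline{\tilde Y})$ satisfies

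$$\sum_{x,z}P(x,z)\,D(P(\cdot|x,z)\|Q_x)>K_1.\tag{14}$$

For group $k$, assign to each time a pair $(y_t^\circ,g_t)$, as a deterministic function of $\hat{\underline Z}$. Among the times with $\hat Z_t=z$, use the pairs of Proposition 2 in their conditional proportions given $Z=z$, up to rounding. For a suspect in group $k$, put

$$\beta=\sqrt{\frac{\log n}{nv_k}},\qquad S_t=\sum_{s\le t}\big(g_s(\tilde Y_s)-W_{y_s^\circ}g_s+\epsilon\big)-2\epsilon n,\qquad \xi_t=\sum_{s\le t}e^{\beta S_s}.\tag{15}$$

Give each suspect an independent secret threshold $\Theta$ with $\Pr(\Theta\le u)=u/(1+u)$ for $u\ge0$. Its *alarm* rings at the first $t\le n$ with $\xi_t\ge\Theta$. Accuse the suspect whose alarm rings first, breaking ties by index. If no alarm rings, accuse nobody.

Call $\underline z$ *typical* if, in each block, every letter count is within $n^{0.55}$ of its mean. The tip is typical with probability tending to one. Call a quantity *negligible* if it is $O(n^{-a})$ for every $a$. The next two propositions hold uniformly over typical tips and over all equilibria of this rule.

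**Proposition 6.** *Given $\underline Z=\underline z$, the probability that $\hat{\underline Z}\ne\underline z$ is negligible, and the probability that someone is flagged is $o(1)$.*

*Proof.* See appendix F. □

**Proposition 7.** *If $\epsilon$ is small enough, every equilibrium plan of a contestant in group $k$ satisfies $r(\underline y)\le r_k+2\epsilon+o(1)$.*

*Proof.* See appendix G. □

*Remark:* The race prevents crime waves because a cheater only has to outlast one rival. If many alarms are about to ring, cheating slightly less is profitable. The race also ends before any suspect has strayed far from $\underline y^\circ$, so only the variance at the target policy matters.

These propositions combine into our main result.

**Theorem 1.** *Assume (A1)–(A3) and (8), and let $K\neq K_0$. Then*

$$\lim_{n\to\infty}R_n^-=\lim_{n\to\infty}R_n^+=\mathcal R(K,\lambda).\tag{16}$$

*Proof.* The payoff (1) is at most $r(\underline y)$. Proposition 7 therefore gives $\limsup R_n^+\le\sum_k\alpha_kr_k+2\epsilon$, which is arbitrarily close to $\mathcal R(K,\lambda)$.

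For the lower bound, take any rules and equilibria, and a subsequence along which $U$ converges. Draw an index, a tip and a plan as in Proposition 4. Let $\Pi_n$ be the conditional type of the plan given the tip. Along a further subsequence, $\Pi_n$ converges in law to some $\Pi$.

At most one player is accused, so $\mathbb Eq\le1/L\to0$. Hence $U\to\mathbb E\,r(\Pi)$. Almost surely $r(\Pi)\ge F(K)$, by Proposition 4 if $K>K_0$ and trivially otherwise.

The policies with finite $v$ form a closed set on which $v$ is linear. Proposition 5 thus gives $v(\Pi)<\infty$ almost surely, and

$$\mathbb E\frac{\sqrt{v(\Pi)}}{r(\Pi)+\delta}\le\frac1\lambda+\delta.$$

Letting $\delta\downarrow0$ yields $\mathbb E\,c(\Pi)\le1/\lambda$.

Now $(1-\tau)\Pi+\tau\pi^*$ has bounded $c$ and satisfies the constraints in (9). By Carathéodory's theorem, a finitely valued random policy with values in its range has the same means of $r$ and $c$. Letting $\tau\downarrow0$ gives $\mathbb E\,r(\Pi)\ge\mathcal R(K,\lambda)$. □

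**Corollary 1.** *Let $K>K_0$ and $F(K)<\bar r$, and define*

$$\lambda^*=\frac{F(K)}{\sqrt{\min\{v(\pi):r(\pi)=F(K)\}}}.\tag{17}$$

*Then $0<\lambda^*<\infty$. The limiting reward equals $F(K)$ for $\lambda\le\lambda^*$, lies strictly between $F(K)$ and $\bar r$ for $\lambda^*<\lambda<\infty$, and equals $\bar r$ for $\lambda=\infty$.*

*Proof.* Mixing a minimizer of $J$ with a little of $\pi^*$ shows that $F(K)>0$. Let $\pi$ attain (5). Suppose that it uses a pair with $v(z,y)=\infty$. By Proposition 1, moving small masses proportional to $\mu_{y'}$ from $y$ to $y'$ preserves $P^\pi_z$ and raises the reward, a contradiction. So the minimum in (17) is finite. It is positive because $F(K)<\bar r$.

The policies allowed in (9) form a compact set on which $r$ and $c$ are continuous, so the infimum is attained. It equals $F(K)$ exactly when some policy has $r=F(K)$ and $c\le1/\lambda$, that is, when $\lambda\le\lambda^*$. For finite $\lambda$, using $\pi$ with small probability and $\pi^*$ otherwise gives less than $\bar r$. For $\lambda=\infty$, only $\pi^*$ is feasible. □

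## V. The Coin Guessing Game

We return to the example of [1]. The state is a fair coin and $R(x,y)=\mathbb 1\{x=y\}$. The tip, the regular observations and the records pass through $BSC(p_c)$, $BSC(p_r)$ and $BSC(p_m)$, where $p_c<p_r\le1/2$ and $0<p_m<1/2$. Regular players follow their observations. Assumptions (A1)–(A3) hold, and $\bar r=1-p_c$.

By symmetry and convexity, an optimal policy in (5) flips the tip with some probability $p$. Write $*$ for binary convolution, $d_2$ for binary divergence and $h_2$ for binary entropy. Then $F(K)$ is the largest value of $1-p*p_c$ subject to

$$d_2(p_c*p*p_m\|p_r*p_m)+h_2(p_c*p*p_m)-h_2(p*p_m)\le K.\tag{18}$$

The two entropy terms are absent for a lone cheater.

A score enforces playing against the tip when $(1-2p_m)(g(z)-g(1-z))\ge1-2p_c$. Hence a policy that gives up reward $d=\bar r-r(\pi)$ has

$$v(\pi)=d\,(1-2p_c)\,\frac{p_m(1-p_m)}{(1-2p_m)^2}.$$

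The ratio $d/c(\pi)$ is proportional to $\sqrt d\,(\bar r-d)$, which increases for $d\le\bar r/3$. So when $2\bar r/3\le F(K)<\bar r$, it is optimal to hold as many cheaters as possible to $F(K)$ and to leave the others free. This gives

$$\mathcal R(K,\lambda)=\bar r-(\bar r-F(K))\min\Big\{1,\frac{\lambda^*}{\lambda}\Big\},\qquad \lambda^*=\frac{(1-2p_m)F(K)}{\sqrt{p_m(1-p_m)(1-2p_c)(\bar r-F(K))}}.\tag{19}$$

Take $p_c=p_m=0.1$, $p_r=0.2$ and $K=0.1$. A regular player earns $0.8$, and $\lambda^*\approx10.2$.

| Number of cheaters | Limiting reward per cheater |
|---|---|
| exactly one [1] | $0.900$ |
| from $\log^3n$ to $10.2\sqrt{n\log n}$ | $0.840$ |
| $20\sqrt{n\log n}$ | $0.869$ |
| $100\sqrt{n\log n}$ | $0.894$ |
| $\gg\sqrt{n\log n}$ | $0.900$ |

Two features stand out.

- A crowd that fully conceals one greedy cheater does not conceal $\log^3n$ of them. Here they lose about 60% of their advantage.
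- In (19), $\lambda^*$ diverges as $p_m\to0$. The limit on deterrence is caused by the monitoring noise.

## VI. Conclusion

We determined the reward of self-interested cheaters who share a tip and face a single accusation. The monitor learns the tip, and holds up to $\lambda^*\sqrt{n\log n}$ cheaters to what they could earn by hiding. Its ability to select among equilibria has no asymptotic value.

Some cases remain open. With a bounded number of cheaters, our method cannot recover the whole tip, and we do not know how the reward passes from $F_1(K)$ to $F(K)$.

One may also give the cheaters conditionally independent tips. The proof of Proposition 5 applies unchanged, so monitoring still fails when $L\gg\sqrt{n\log n}$. A cheater's tip can no longer be learned from the others, however, and we do not know the exact trade-off.

## Appendix

Constants $C$ may change from line to line. All constants and $o(1)$ terms are uniform over players, plans and equilibria. In appendices F and G we condition on a typical tip $\underline z$, and the estimates are uniform in it too.

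### A. Proof of Proposition 1

The constraints in (6) are $(W_{y'}-W_y)g\ge r(z,y')-r(z,y)$ for all $y'$. If they are infeasible, Farkas' lemma gives $\mu\ge0$ with $h=0$ and $\Gamma=1$.

Otherwise, the convex quadratic $\frac12\operatorname{Var}_{W_y}(g)$ attains its minimum on this polyhedron at some $g$. Let $\mu$ be Karush–Kuhn–Tucker multipliers. Stationarity gives $g-W_yg=h$. Complementary slackness then gives

$$\operatorname{Var}_{W_y}(g)=W_y(hg)=\sum_{y'}\mu_{y'}(W_{y'}-W_y)g=\Gamma.$$

### B. Proof of Proposition 2

Fix a pair $(z,y)$ used by $\pi$, and an optimal $g$ in (6). Let $\mathcal A$ be the set of actions that $g$ enforces at $z$. Write $W_y$ as a convex combination of vertices $W_a$ of the polytope $\operatorname{conv}\{W_a:a\in\mathcal A\}$, and replace $y$ by the corresponding random action $a\in\mathcal A$.

On $\mathcal A$, the quantity $r(z,a)-W_ag$ is constant, so the mean reward is unchanged. Variance is concave in the law, so the mean variance does not increase.

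Each vertex $W_a$ is the unique minimizer over the polytope of some linear functional $g'$. For small $\tau>0$, the score $g+\tau g'$ strictly enforces $a$, and its variance is arbitrarily close to that of $g$.

### C. Proof of Proposition 3

Choose a score $g_0$ whose mean differs on distinct rows. For each pair $z\ne z'$, (A3) gives a function $\phi(x)$ with

$$\mathbb E[\phi(X)|z]>0>\mathbb E[\phi(X)|z'].$$

After adding a small constant, none of the conditional means of $\phi$ is zero.

Use the probe $\Lambda\phi(x)g_0(\tilde y)$ with $\Lambda$ large. At a letter where $\phi$ has positive mean, it strictly enforces an action whose row minimizes $W_yg_0$. At a letter where the mean is negative, the enforced row maximizes $W_yg_0$. These rows differ, so the probe separates $z$ from $z'$.

### D. Proof of Proposition 4

By convexity of $J$, there are $\pi$ and $K'$ with $J(\pi)<K'<K$ and $r(\pi)>F(K)-\delta/2$. Suppose that cheater $i$ deviates and applies $\pi$ independently at each time.

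Given $(\underline X,\underline Z)$, the other records are independent of the status and record of $i$. A change of measure bounds the probability that $i$ is accused by

$$\Pr\Big(\sum_t\log\frac{P^\pi_{Z_t}(\tilde Y_t)}{Q_{X_t}(\tilde Y_t)}>nK'\Big)+e^{nK'}\Pr(\hat H=i\mid i\text{ is regular}).$$

The first term vanishes by the law of large numbers. The conditional probabilities in the second term sum over $i$ to at most $2$, because $L\le M/2$. The average of the bound over $i$ therefore vanishes.

So, outside a set of pairs $(i,\underline z)$ of vanishing probability, the deviation earns $r(\pi)-o(1)$. An equilibrium plan earns at least this much, and it earns at most $r(\underline y)$.

### E. Proof of Proposition 5

Condition as in (1). Write $I=\mathbb 1\{\hat H=i\}$, $R=R(\underline X,\underline y)$, $r=r(\underline y)$ and $v=v(\underline y)$.

Replacing $y_t$ by $y'$ changes $R$ by a bounded amount. It also reweights the outcome by the bounded factor $\ell=W_{y'}(\tilde Y_t)/W_{y_t}(\tilde Y_t)$. Since the replacement is not profitable,

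$$r(z_t,y')-r(z_t,y_t)\le\mathbb E[RI(\ell-1)]+Cq.$$

Combine these inequalities with the weights of Proposition 1 for $(z_t,y_t)$:

$$\Gamma_t\le\mathbb E[RIh_t(\tilde Y_t)]+Cq.\tag{20}$$

If $v(z_t,y_t)=\infty$ for some $t$, this reads $1\le Cq$, which is the first claim.

Otherwise we may assume $\sqrt v\ge\delta^2$, since (10) is trivial if not. The sum $\Sigma=\sum_th_t(\tilde Y_t)$ has independent, bounded, centered terms and variance $nv$. Summing (20) gives, for any $s>0$,

$$nv\le s\,\mathbb E[RI]+Cn\,\mathbb E(\Sigma-s)^++Cnq.\tag{21}$$

Fix $\eta>0$, and take $s=(1+\eta)\sqrt{nv\log n}$ and $\theta=s/(nv)$. Then

$$\mathbb E(\Sigma-s)^+\le\theta^{-1}\mathbb Ee^{\theta(\Sigma-s)}=\theta^{-1}e^{-s^2/(2nv)+O(n\theta^3)}=o(1).$$

By Hoeffding's inequality, $\mathbb E[RI]\le n(r+\eta)q$ up to a negligible term. So (21) becomes

$$v-o(1)\le q\big[(r+\eta)(1+\eta)\sqrt{nv\log n}+C\big].$$

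For $\eta$ small in terms of $\delta$, this implies (10).

### F. Proof of Proposition 6

Except with negligible probability, the witnesses and each class of informants contain at least $\sqrt L/2$ cheaters. Since $\sqrt L\ge\log^{3/2}n$, an empirical law formed from that many independent samples has any fixed accuracy, except with negligible probability.

*Witnesses.* A cheating witness is never accused, so it plays the greedy plan $a_t^*=y^*(z_t)$. For $\underline a=\underline a^*$, its sum in (12) has mean $n(J(\pi^*)+o(1))$. We have $J(\pi^*)>K_2$ because $\bar r>F(K_2)$. Hence all cheating witnesses match $\underline a^*$, except with negligible probability.

Given $\underline X$, a regular player matches a fixed $\underline a$ with probability at most $e^{-nK_1}$, by Markov's inequality. The probability that some sequence is matched by $k_0$ regular players is thus at most

$$|\mathcal Y|^n(Me^{-nK_1})^{k_0},$$

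which is negligible for a large constant $k_0$.

Outside these events, the set found in Step 1 contains fewer than $k_0$ regular players and is at least as large as the set of cheating witnesses. The two sets therefore differ in fewer than $2k_0$ members. Consequently, except with negligible probability, $W_{\hat a_t}=W_{a_t^*}$ for every $t$, and no regular player matches $\hat{\underline a}$.

*Informants.* An informant is accused with probability $O(1/\log n)$ whatever it does. Its equilibrium plans thus have $r(\underline y)=\bar r-o(1)$. By (A2), they differ from $\underline a^*$ in $o(n)$ places. Such a plan, even after one further change, produces a matching record except with negligible probability.

We prove the following by induction on the index, for all large $n$. Every equilibrium plan of a $(B,j)$-informant has $W_{y_t}=W_{y^j(z_t)}$ for all $t\in B$, and is flagged with probability at most $3n^{-0.4}/\bar r$.

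Let $A(\underline X)$ be the conditional probability that no earlier informant is flagged. Since $\lambda<\infty$, the induction hypothesis gives

$$1-\mathbb EA=O(\sqrt L\,n^{-0.4}\log n)=o(1).\tag{22}$$

Up to a negligible error, $n$ times the informant's payoff is

$$\mathbb E\big[R(\underline X,\underline y)\big(1-A\,\psi(T)/(n\bar r)\big)\big].\tag{23}$$

For $t\in B$, put

$$\gamma_t=r(z_t,y_t)-r(z_t,y^j(z_t)),\qquad d_t=(W_{y_t}-W_{y^j(z_t)})g^j_{z_t}.$$

By strict enforcement, there is a constant $\delta_0>0$ such that either the two rows agree and $d_t=\gamma_t=0$, or $\gamma_t\le d_t-\delta_0$.

Replace $y_t$ by $y^j(z_t)$. This changes $T$ by a bounded amount. We have $0\le\psi'\le1$ and $|\psi''|\le n^{-1/2}$, and $RA/(n\bar r)\to1$ in $L^1$. Expand $\psi$ around $T$ with its $t$-th term removed, a quantity independent of $(X_t,\tilde Y_t)$. The change in (23) is

$$-\gamma_t+\rho d_t+o(1),\qquad\text{where }\rho=\mathbb E\psi'(T)\in[0,1].$$

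The change cannot be profitable. Hence, whenever $\gamma_t\le d_t-\delta_0$,

$$(1-\rho)d_t\ge\delta_0-o(1).\tag{24}$$

In particular, $d_t\ge0$ for all $t\in B$. Typicality then gives $\mathbb ET\ge n^{0.6}-O(n^{0.55})$, while $\operatorname{Var}T=O(n)$. So $\rho=1-o(1)$, and (24) is impossible.

All the rows therefore agree. It follows that $\mathbb ET=n^{0.6}+O(n^{0.55})$ and $\mathbb E\psi(T)\le2n^{0.6}$. No estimate depended on the index, so the induction is complete.

The bound (22) now applies to all informants together, which proves the claim about flags. Except with negligible probability, the matching informants are exactly the cheating ones. For $t\in B$, the $t$-th symbols of cheating $(B,j)$-informants are independent samples from $W_{y^j(z_t)}$. By Proposition 3 and a union bound over $t$, we get $\hat{\underline Z}=\underline z$ except with negligible probability.

### G. Proof of Proposition 7

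Define $(y_t^\circ,g_t)$, $S_t$ and $\xi_t$ using the true tip. For a plan of a contestant in group $k$, put

$$\gamma_t=r(z_t,y_t)-r(z_t,y^\circ_t),\quad d_t=(W_{y_t}-W_{y_t^\circ})g_t,\quad m_t=\mathbb E\xi_t,\quad w_t=\frac{\xi_t}{1+\xi_t},$$

with $\xi_0=0$. Given the record, $w_t$ is the probability that the alarm has rung by time $t$.

Call $t$ *deviant* if $g_t$ does not enforce $y_t$ at $z_t$. At a deviant time, $\gamma_t\le d_t-\delta_0$ for a constant $\delta_0>0$. At other times, $W_{y_t}=W_{y_t^\circ}$ and $\gamma_t=d_t=0$. The pairs $(\gamma_t,d_t)$ lie in a fixed finite set. Summing over $t$,

$$r(\underline y)\le r_k+o(1)+\frac1n\sum_td_t.\tag{25}$$

Call a plan *quiet* if all $d_t\le0$, and *active* otherwise. By (25), only active plans need a bound.

If $d_s\le0$ for all $s\le t$, then $\mathbb ES_s\le-\epsilon n$ for these $s$, and Hoeffding's lemma gives

$$m_t\le n\,e^{-\beta\epsilon n+O(\log n)}.\tag{26}$$

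This is negligible.

**1) Reduction to an ideal race.** By (26) and Proposition 6, the plan $\underline y^\circ$ earns $r_k-o(1)$ whatever the other contestants do. So every equilibrium plan has $r(\underline y)\ge r_k-o(1)$. Its conditional type then has reward above $F(K_2)$, and hence has $J>K_2$.

By concentration of types, the plan satisfies (14) with the true tip, except with negligible probability. This remains so after changing one action. By the standard type bound [10], the probability that some regular player satisfies (14) with the true tip is at most $M(n+1)^Ce^{-nK_1}$.

Up to negligible errors, we may thus compute payoffs in an ideal race, which uses the true tip and whose suspects are exactly the cheating contestants. In this race, the alarms of different contestants are independent of one another, of $\underline X$, and of the flags.

For contestant $i$, let $\sigma\in\{0,\dots,n\}$ be the latest time at which its alarm would come first, given the other alarms. This deadline is independent of the status, plan and record of $i$. The payoff is

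$$r(\underline y)-q\,\tilde r(\underline y),\qquad q=\mathbb Ew_\sigma,\qquad \tilde r(\underline y)=\tfrac1n\mathbb E[R(\underline X,\underline y)\mathbb 1\{\text{no flag}\}].$$

By Proposition 6, $\tilde r=r(\underline y)-o(1)$. Likewise, changing one action changes $n\tilde r$ and $nr(\underline y)$ by the same amount, up to $o(1)$. Since the payoff is at least $r_k-o(1)$,

$$\tilde r\ge r_k-o(1),\qquad 1-q\ge1/C.\tag{27}$$

**2) The form of an equilibrium plan.** Define

$$b_s=\mathbb E\frac{(\xi_\sigma-\xi_{s-1})^+}{(1+\xi_\sigma)^2},\qquad \kappa_s=\frac{n\tilde r\beta\,b_s}{1-q}.$$

Both are nonincreasing in $s$. Also $b_1=\mathbb E[w_\sigma(1-w_\sigma)]$ and $b_1-b_s\le m_{s-1}$.

Fix $\sigma$ and all symbols of the record except $\tilde Y_s$. View $w_\sigma$ as a function $f$ of $u=\beta g_s(\tilde Y_s)$. Direct differentiation gives

$$f'=\frac{(\xi_\sigma-\xi_{s-1})^+}{(1+\xi_\sigma)^2},\qquad|f''|\le f'.$$

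For $u=O(\beta)$, it follows that $f'(u)=f'(0)(1+O(\beta))$ and $f(u)=f(0)+f'(0)(u+O(\beta^2))$. So replacing $y_s$ by $y_s^\circ$ lowers $q$ by $\beta b_s(d_s+O(\beta))$. Since this replacement is not profitable, (27) yields

$$\kappa_s(d_s+O(\beta))\le\gamma_s+o(1).\tag{28}$$

At a deviant time, the right side is at most $d_s-\delta_0+o(1)$. For large $n$, a deviant time therefore has $\kappa_s\le1-1/C$ if $d_s>0$, and has $\kappa_s>1$ if $d_s\le0$.

Consider an active plan, and let $s$ be its first time with $d_s>0$. By (26), $m_{s-1}$ is negligible, so $\kappa_1\le\kappa_s+o(1)\le1$. Then $\kappa_t\le1$ for all $t$, so every deviant time has $d_t>0$. Thus *every active equilibrium plan has $d_t\ge0$ for all $t$*. Moreover, $\kappa_1\le1$ and (27) give

$$\mathbb E[w_\sigma(1-w_\sigma)]\le(1+o(1))\frac{\sqrt{v_k}}{r_k\sqrt{n\log n}}.\tag{29}$$

**3) Three estimates for active equilibrium plans.** First, the increments of $S_t$ are independent and bounded, with means at least $\epsilon$. Jensen's inequality gives

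$$e^{\beta\epsilon}m_{t-1}\le m_t\le e^{C\beta}m_{t-1}+m_1,\tag{30}$$

and $m_1$ is negligible.

Second, suppose that $m_t\le1$. Then $\mathbb ES_t\le0$ by Jensen's inequality, so

$$\sum_{s\le t}d_s\le2\epsilon n.\tag{31}$$

Hence at most $C\epsilon n$ times up to $t$ are deviant, with $C$ independent of $\epsilon$. The variance inequality in Proposition 2 is strict. So for small $\epsilon$ there is $\zeta<1$ with $\beta^2\operatorname{Var}S_s\le\zeta\log n$ for all $s\le t$, in every group.

Fix $\delta,\eta\in(0,1)$ with $\zeta(1+\delta)/2+\eta<1/2$. For $a\in[1,2]$,

$$\log\mathbb Ee^{a\beta S_s}=a\beta\,\mathbb ES_s+\tfrac12a^2\beta^2\operatorname{Var}S_s+O(n\beta^3).$$

Since $n\beta^3\to0$, we obtain $\|e^{\beta S_s}\|_{1+\delta}\le2n^{\zeta\delta/2}\,\mathbb Ee^{\beta S_s}$. Minkowski's inequality then gives

$$\mathbb E\xi_t^{1+\delta}\le4n^{\zeta\delta(1+\delta)/2}\,m_t^{1+\delta}.$$

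The right side is $o(m_t)$ when $m_t\le3n^{-1/2+\eta}$. Since $\xi/(1+\xi)^2\ge\xi-2\xi^{1+\delta}$, we conclude that

$$(1-o(1))\,m_t\le\mathbb E[w_t(1-w_t)]\le\mathbb Ew_t\le m_t\qquad\text{if }m_t\le3n^{-1/2+\eta}.\tag{32}$$

Third, resampling one symbol changes $\log\xi_t$ by $O(\beta)$, and so changes $w_t$ by $O(\beta)\,w_t(1-w_t)$. The Efron–Stein inequality [11, Theorem 3.1] bounds the variance of a function of independent variables by half the sum of the mean squared changes under such resamplings. Hence $\operatorname{Var}w_t\le Cn\beta^2\,\mathbb E[w_t(1-w_t)]$. For every $t$, therefore,

$$\mathbb Ew_t\cdot\mathbb E[1-w_t]=\mathbb E[w_t(1-w_t)]+\operatorname{Var}w_t\le C\log n\cdot\mathbb E[w_t(1-w_t)].\tag{33}$$

**4) No equilibrium plan is likely to ring its alarm.** Let $\bar m_t$ be the largest $m_t$ among the active equilibrium plans of all contestants. We claim that $\bar m_n<n^{-1/2+\eta}$ for large $n$. By (31) and (25), this proves the proposition.

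Suppose that the claim fails along a sequence of lengths, equilibria and typical tips. Let $t_0$ and $t_1$ be the first times at which $\bar m_t$ reaches $n^{-1/2+\eta/2}$ and $n^{-1/2+\eta}$. By the upper bound in (30), each level is overshot by a factor of at most $3$, and

$$t_1-t_0\ge\sqrt{n\log n}\,/\,C.$$

In particular, (32) applies to all active equilibrium plans up to time $t_1$.

Let $N_t$ be the expected sum of $m_t$ over the contestants who are cheaters and use active plans. The lower bound in (30) gives $N_{t_0}\le n^{-1/C}N_{t_1}$. Along a subsequence, therefore, either $N_{t_1}\to\infty$ or $N_{t_0}\to0$.

*Case 1: $N_{t_1}\to\infty$.* By (32), the expected number of alarms by time $t_1$ diverges. Alarms are independent, so at least two ring by $t_1$ with probability tending to one. By (26), the probability that some quiet plan rings is negligible. Thus, with probability tending to one, the first alarm belongs to a cheater with an active plan and with deadline $\sigma\le t_1$.

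Write $\sum_i'$ for the sum over contestants, averaged over their equilibrium plans, with quiet plans contributing zero. Since the deadline is independent of the record, (32) and (29) give

$$\begin{aligned}1-o(1)&\le\frac LM{\sum_i}'\,\mathbb E\big[w_\sigma\mathbb 1\{\sigma\le t_1\}\big]\\&\le(1+o(1))\frac LM{\sum_i}'\,\mathbb E[w_\sigma(1-w_\sigma)]\\&\le\lambda\sum_k\alpha_k\frac{\sqrt{v_k}}{r_k}+o(1).\end{aligned}$$

This contradicts (11).

*Case 2: $N_{t_0}\to0$.* Take a contestant and a plan attaining $\bar m_{t_0}$. The probability that another alarm rings by $t_0$ is at most $N_{t_0}+o(1)$, so $\Pr(\sigma<t_0)\to0$.

For $t\ge t_0$, monotonicity and (32) give $\mathbb Ew_t\ge\mathbb Ew_{t_0}\ge\frac12n^{-1/2+\eta/2}$. By (33),

$$\begin{aligned}\mathbb E[w_\sigma(1-w_\sigma)]&\ge\frac{n^{-1/2+\eta/2}}{C\log n}\sum_{t\ge t_0}\Pr(\sigma=t)\,\mathbb E[1-w_t]\\&\ge\frac{n^{-1/2+\eta/2}}{C\log n}\,\big(1-q-o(1)\big).\end{aligned}$$

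By (27), this contradicts (29).

Both cases are impossible, so the claim and the proposition follow.
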